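\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Nb}{\overline{\mathbb N}}
\newcommand{\W}{\mathcal R}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\title{Robot's finger, reachable discs and continued fractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We estimate the radius $r$ of the largest disc, centred at the base, in the asymptotic workspace of the robot finger of Lai and Loreti. Let the scaling ratio tend to $1$, so that the length $L$ of the finger tends to infinity. The supremum of $r$ over all rotation angles is then $L-(2.1247\ldots)L^{1/3}+O(1)$. For a fixed angle, the least possible value of $\limsup (L-r)/L^{1/3}$ is $2.6108\ldots$, and it is attained exactly by the angles equivalent to the golden angle.
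\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to find how far a self-similar robot finger can reach in all directions, and which rotation angle serves it best.

The finger is that of the robot hand of Lai and Loreti \cite{LL}. Its $j$-th phalanx is either retracted or extended to the length $\rho^{-j}$, where $\rho>1$. Each junction either stays straight or turns, always to the same side, by a fixed angle $\omega\in(0,\pi)$. The fully extended finger has length $L=1/(\rho-1)$. We call $r$ the radius of the largest disc, centred at the base, all of whose points are reached by the fingertip. As in the definition of the asymptotic workspace in \cite{LL}, there are infinitely many phalanxes and they are allowed to cross.

To reach far in a given direction, the finger has to spend its longest phalanxes on turning, and a better aim takes more turns. We show that, for a suitable angle, the resulting loss $L-r$ is only of order $L^{1/3}$. We also determine the optimal constants as $\rho\to1$. If the angle may depend on $\rho$, then
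$$\sup_{\omega} r=L-\frac3{16}\sqrt[3]{(\pi-1)^2(107+51\sqrt{17})}\;L^{1/3}+O(1),$$
and an angle $4\pi/n$, with a suitable odd $n$, attains this value (Theorem \ref{tbest}). If the angle is fixed, then
$$\limsup_{\rho\to1}\frac{L-r}{L^{1/3}}\geq\frac{4+\sqrt5}{5}\sqrt[3]{2(\pi-1)^2}.$$
Equality holds if and only if the continued fraction of $\omega/2\pi$ ends in $1,1,1,\dots$, as it does for the golden angle (Theorem \ref{tgolden}).

These statements rest on two results that are uniform in the angle. First, if the convex hull of the workspace contains a centred disc of radius comparable to $L$, and $L$ is large, then the workspace fills its convex hull up to a strip of bounded width (Theorem \ref{tfill}). Second, the loss is given, with an explicit order of error, by a problem of covering the plane with parabolic segments (Theorem \ref{tformula} and Lemma \ref{llattice}).

\subsection{Previous work and motivations}
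The finger is studied in \cite{LL12,LL}, and a variant with Fibonacci lengths in \cite{LLV}. The reachability results of \cite[Section 4]{LL} use the configurations in which every junction turns, that is, expansions in a complex base with digits $0$ and $1$. Komornik and Loreti \cite{KL} proved that such expansions cover any prescribed disc when $\rho$ is close to $1$. For a rational angle and $\rho$ close to $1$ they fill a polygon \cite{Lai}, and they always cover an open set when $\rho<2^{1/4}$ \cite{HS}. These configurations cannot cover a disc of radius greater than $L/\pi$ (Remark \ref{rfull}). We are not aware of earlier work on the asymptotic size of $r$ or on the choice of the angle.

The convex hull of the workspace is computed for $\omega=2\pi/3$ in \cite{LL12}; see also \cite[Section 5]{LL}. We describe it for every angle. For convex hulls of attractors whose maps share one linear part, see \cite{SW}.

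The golden ratio is known to be extremal in several related problems: the largest gap of the sequence $k\xi$ modulo $1$ \cite{GvL}, the Euclidean covering radius of the associated lattices \cite{Lar}, and the largest empty axis-parallel rectangle in a lattice \cite{LW}. The last of these is the closest to our Section \ref{sgolden}, where the same lattice bases are used and parabolic segments replace rectangles. The passage from circle rotations to lattices is standard \cite{MS}. We also borrow the rounding argument of Shapley and Folkman \cite{Sta} and a theorem of F\'ary \cite{Far} on lattice coverings.

\subsection{Organization of the paper}
Section \ref{smodel} fixes the notation. Section \ref{shull} compares the workspace with its convex hull, and Section \ref{sdisc} gives the formula for $r$. In Section \ref{slattice} we translate it into a covering problem and optimize the angle for a given ratio. Fixed angles are treated in Section \ref{sgolden}.

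\section{The model}\label{smodel}

Throughout, $\rho>1$, $\omega\in(0,\pi)$ and
$$L:=\sum_{j\geq1}\rho^{-j}=\frac1{\rho-1}.$$
The finger is driven by extension controls $u_j\in\{0,1\}$ and rotation controls $v_j\in\{0,1\}$, $j\geq1$. We put $s_0=0$ and $s_j=v_1+\dots+v_j$, and we call $s=(s_j)$ a \emph{rotation sequence}. The \emph{asymptotic workspace} is the compact set
$$\W:=\Big\{\sum_{j=1}^\infty u_j\rho^{-j}e^{is_j\omega}\ \Big|\ u_j,v_j\in\{0,1\}\Big\}.$$
This is the set $\mathcal R^{(h)}_\infty$ of \cite[Section 3]{LL}, reflected in the real axis. We write $\W_n$ for the set of the $n$-th partial sums. Our object is
$$r=r(\rho,\omega):=\max\big\{t\geq0\mid z\in\W\text{ whenever }|z|\leq t\big\}.$$

We use the notation
$$\langle z,\phi\rangle:=\Re(ze^{-i\phi}),\qquad \cos^+x:=\max\{\cos x,0\},\qquad \|x\|:=\dist(x,2\pi\ZZ).$$
The set $\Nb:=\{0,1,\dots,\infty\}$ has its usual compact topology. Implied constants are absolute unless otherwise stated. By Bernoulli's inequality,
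\begin{equation}\label{ebern}
\rho^{-j}\geq1-j/L\qquad(j\geq0).
\end{equation}

\section{The workspace and its convex hull}\label{shull}

\subsection{The support function}
Let
$$H(\phi):=\max_{z\in\W}\langle z,\phi\rangle,\qquad h:=\min_\phi H(\phi).$$
Then $h$ is the radius of the largest centred disc in $\conv\W$, and $r\leq h\leq L$. Optimizing the extension controls gives $H(\phi)=\max_sG(s,\phi)$, where
$$G(s,\phi):=\sum_{j\geq1}\rho^{-j}g_{s_j},\qquad g_k=g_k(\phi):=\cos^+(k\omega-\phi).$$

For $k\in\Nb$ let $s^k_j:=\min\{j,k\}$. Thus the finger turns at its first $k$ junctions and is straight afterwards. The function $H_k(\phi):=G(s^k,\phi)$ is continuous on $\Nb\times\RR$. For $k<l\leq\infty$ and an integer $m\geq0$, let $s^{k,m,l}$ be obtained from $s^l$ by inserting $m$ zero rotation controls after the first $k$ controls.

\begin{Lemma}\label{lsupport}
We have $H(\phi)=\max_{k\in\Nb}H_k(\phi)$ and
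\begin{equation}\label{emix}
G(s^{k,m,l},\phi)=(1-\rho^{-m})H_k(\phi)+\rho^{-m}H_l(\phi).
\end{equation}
\end{Lemma}

\begin{proof}
Given $s$ and $\nu\geq1$, let $j_\nu$ be the position of the $\nu$-th rotation and put $w_\nu:=\rho^{\nu-j_\nu}$. Put $w_\nu:=0$ if there is no such rotation, and $w_0:=1$. The sequence $(w_\nu)$ is non-increasing. The sum of $\rho^{-j}$ over the indices with $s_j\geq\nu$ is $w_\nu L\rho^{1-\nu}$. Hence
$$G(s,\phi)=Lg_0+\sum_{\nu\geq1}w_\nu L\rho^{1-\nu}(g_\nu-g_{\nu-1})=H_0+\sum_{\nu\geq1}w_\nu(H_\nu-H_{\nu-1}),$$
where the second equality follows by applying the first to the sequences $s^k$. Summation by parts gives the convex combination
$$G(s,\phi)=\sum_{\nu\geq0}(w_\nu-w_{\nu+1})H_\nu+\big(\lim w_\nu\big)H_\infty.$$
This proves the first claim. For $s^{k,m,l}$, the weight $w_\nu$ equals $1$ if $\nu\leq k$, equals $\rho^{-m}$ if $k<\nu\leq l$, and vanishes otherwise. This proves (\ref{emix}).
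\end{proof}

\begin{Remark}
The convex hull of $\W$ is a polygon for all $\rho$ and $\omega$. Indeed, for $l>k$,
$$H_l-H_k=\sum_{j>k}\rho^{-j}(g_{\min\{j,l\}}-g_k)\leq\rho^{-k-1}\big(g_{k+1}-g_k+L(1-g_k)\big).$$
If $\omega/2\pi$ is rational, the sum is non-positive when $k$ maximizes $g_k$. If it is irrational, the right-hand side is negative when $\|k\omega-\phi\|$ is small enough, since $\cos^+\omega<1$. In both cases such a $k$ exists below a bound independent of $\phi$. So $H$ is the maximum of finitely many $H_k$ with $k<\infty$, and each of these is the support function of a finite sum of segments.
\end{Remark}

\begin{Remark}\label{rfull}
The set reached with $v_j=1$ for all $j$ has support function $H_\infty$, whose mean value is $L/\pi$. It therefore contains no disc of larger radius.
\end{Remark}

\subsection{Reachability inside the convex hull}
By (\ref{emix}), two configurations that are optimal for the same direction can be joined through optimal configurations, delaying the last turns one step at a time. We combine this with a connectedness argument.

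\begin{Lemma}\label{lapprox}
Let $n\geq1$. If $\langle z,\phi\rangle\leq H(\phi)-L\rho^{-n}$ for every $\phi$, then $\dist(z,\W_n)\leq2$.
\end{Lemma}

\begin{proof}
For a rotation sequence $s$ consider the convex set
$$Z(s):=\Big\{\sum_{j=1}^nt_j\rho^{-j}e^{is_j\omega}\ \Big|\ 0\leq t_j\leq1\Big\}.$$
Its support function is $G_n(s,\phi):=\sum_{j\leq n}\rho^{-j}g_{s_j}$. The vectors $(t_j)$ representing a given point of $Z(s)$ form a polytope, cut from the cube by two linear equations. At a vertex of this polytope at most two of the $t_j$ are not integers. Rounding them, we see that every point of $Z(s)$ is within distance $1$ of $\W_n$.

It suffices to derive a contradiction from the assumption that $\dist(z,Z(s))>1$ for every $s$. In this case $z\neq0$. Put $J:=[\arg z-\pi/2,\arg z+\pi/2]$ and
$$A(s):=\{\phi\in J\mid\langle z,\phi\rangle>G_n(s,\phi)\}.$$
These sets have three properties.

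(a) \emph{$A(s)$ is a non-empty open interval.} Indeed, the linear functionals that are greater at $z$ than on $Z(s)$ form a non-empty open convex cone. They are all positive at $z$, because $0\in Z(s)$.

(b) \emph{If $s'$ is obtained from $s$ by inserting one zero rotation control, then $A(s)$ meets $A(s')$.} If the control is inserted after the first $m$ controls, then
$$G_n(s,\phi)-G_n(s',\phi)=\sum_{m<j\leq n}\rho^{-j}(g_{s_j}-g_{s_{j-1}}).$$
The partial sums of the differences $g_{s_j}-g_{s_{j-1}}$ lie in $[-1,1]$. By Abel's inequality the right-hand side has modulus at most $1$. Since $\dist(z,Z(s))>1$, some $\phi\in J$ satisfies $\langle z,\phi\rangle>G_n(s,\phi)+1$. This $\phi$ lies in both intervals.

(c) \emph{If $G(s,\phi)=H(\phi)$, then $\phi\notin A(s)$.} Indeed, $G_n(s,\phi)\geq H(\phi)-L\rho^{-n}\geq\langle z,\phi\rangle$.

Let $J_-$ be the set of $\phi\in J$ for which some $k\in\Nb$ satisfies $H_k(\phi)=H(\phi)$ and $\phi\leq\inf A(s^k)$. Define $J_+$ in the same way with $\phi\geq\sup A(s^k)$. By Lemma \ref{lsupport}, (a) and (c), the two sets cover $J$, and each contains an endpoint of $J$. They are closed, because $\Nb$ is compact and $A(s^k)$ is the same for all $k\geq n$. So they have a common point $\phi$.

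We obtain $k<l$ with $H_k(\phi)=H_l(\phi)=H(\phi)$ such that $A(s^k)$ and $A(s^l)$ lie on opposite sides of $\phi$. Consider the intervals $A(s^{k,m,l})$ for $m=0,\dots,n$. The first is $A(s^l)$, the last is $A(s^k)$, and consecutive ones meet by (b). Hence one of them contains $\phi$. This contradicts (\ref{emix}) and (c).
\end{proof}

\begin{Theorem}\label{tfill}
Suppose that $h\geq4\sqrt L$. Then every point of $\conv\W$ at distance at least $5L/h$ from its boundary belongs to $\W$. In particular,
$$h-5L/h\leq r\leq h.$$
\end{Theorem}

\begin{proof}
Since $h\leq L$, we have $L\geq16$, $h\geq16$ and $\rho\leq17/16$. So there is $n\geq1$ with $4/h\leq\rho^{-n}\leq5/h$. Let $K$ be the set of points satisfying the hypothesis of Lemma \ref{lapprox}. Since $L\rho^{-n}\leq5L/h\leq h/2$, the set $K$ contains the points in the statement and the disc $|z|\leq h/2$.

By Lemma \ref{lapprox}, each $z\in K$ can be written as
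$$z=\sum_{j=1}^nu_j\rho^{-j}e^{is_j\omega}+\rho^{-n}e^{is_n\omega}z',\qquad|z'|\leq2\rho^n\leq h/2.$$
Thus $z'\in K$ and the step can be repeated. The concatenation of the blocks of controls obtained in this way reaches $z$.
\end{proof}

\begin{Example}\label{erational}
Let $\omega=2\pi p/q$ in lowest terms, so that $q\geq3$. Then $\min_\phi\max_kg_k=\cos(\pi/q)$, and $H_k\geq Lg_k-k$ by (\ref{ebern}). Hence $L\cos(\pi/q)-q\leq h\leq L\cos(\pi/q)$. As $\rho\to1$, we get
$$r=L\cos(\pi/q)+O(q).$$
For $\omega=2\pi/3$, the workspace fills the quadrilateral of \cite[Section 5]{LL} up to a strip of width $10+o(1)$.
\end{Example}

\section{The largest reachable disc}\label{sdisc}

The function $f:=1-\cos^+$ is $1$-Lipschitz, takes values in $[0,1]$, and has mean value
$$c:=1-1/\pi.$$
It satisfies
\begin{equation}\label{ef}
\frac{\|x\|^2}{\pi^2}\leq\frac{1-\cos x}2\leq f(x)\leq\frac{\|x\|^2}2.
\end{equation}
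By the definition of $H_k$,
\begin{equation}\label{eloss}
L-H_k(\phi)=\sum_{j=1}^k\rho^{-j}f(j\omega-\phi)+L\rho^{-k}f(k\omega-\phi),
\end{equation}
where the last term is absent if $k=\infty$. The sum is the cost of turning and the last term is the cost of an imperfect aim. We model them by
$$F(\phi):=\min_{0\leq k<\infty}\Big(ck+\frac L2\|k\omega-\phi\|^2\Big),\qquad D:=\max_\phi F(\phi).$$

\begin{Theorem}\label{tformula}
Uniformly in $\rho>1$ and $\omega\in(0,\pi)$,
$$r=L-D+O\big(D^{3/2}L^{-1/2}\big).$$
\end{Theorem}

In particular, the error is bounded whenever $D=O(L^{1/3})$. For the proof, put
$$\eta:=\sqrt{2D/L},\qquad N:=D/c,\qquad S_n(\theta):=\sum_{j=1}^nf(\theta+j\omega).$$
The definition of $D$ implies that
\begin{equation}\label{edense}
\text{for every $\phi$ there is an integer $0\leq k\leq N$ with $\|k\omega-\phi\|\leq\eta$.}
\end{equation}
The first of our two lemmas plays the role of the Denjoy--Koksma inequality.

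\begin{Lemma}\label{lsum}
For all $n\geq0$ and all $\theta$ we have $|S_n(\theta)-cn|\leq N\|n\omega\|+n\eta$.
\end{Lemma}

\begin{proof}
The function $S_n$ takes its mean value $cn$ at some point $\theta_0$. It is $n$-Lipschitz, and $|S_n(\theta+\omega)-S_n(\theta)|\leq\|n\omega\|$ by telescoping. By (\ref{edense}), $\theta$ is within $\eta$ of $\theta_0+k\omega$ modulo $2\pi$, for some $0\leq k\leq N$.
\end{proof}

\begin{Lemma}\label{lrough}
Let $M:=L-h+1$. If $M\leq L/18$ and $H_k(\phi)=H(\phi)$, then $k\leq8M$. For all $\rho$ and $\omega$ we have $D=O(M)$.
\end{Lemma}

\begin{proof}
If $M>L/18$, then $D\leq\pi^2L/2=O(M)$. Assume $M\leq L/18$, and note that $\rho^{-j}\geq1/2$ for $j\leq L/2$.

The phalanxes with $j\leq\pi/(2\omega)$ contribute nothing to $H(\pi)$. Hence
$$M-1\geq L-H(\pi)\geq\tfrac12\big\lfloor\min\{\pi/(2\omega),L/2\}\big\rfloor,$$
which forces $\pi/(2\omega)\leq2M$. By (\ref{ef}) and the formula for a geometric sum,
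$$S_n(\theta)\geq\frac n2-\frac1{2\sin(\omega/2)}\geq\frac n2-\frac\pi{2\omega}\geq\frac n2-2M.$$

Let $H_k(\phi)=H(\phi)$, so that $L-H_k(\phi)<M$. Take $n=\lceil8M\rceil\leq L/2$. If $k\geq n$, then (\ref{eloss}) would give $L-H_k(\phi)\geq S_n(-\phi)/2\geq M$. So $k\leq8M$. Now (\ref{ef}) and (\ref{eloss}) give $\frac L2\|k\omega-\phi\|^2\leq\pi^2M$. Therefore $F(\phi)\leq(8+\pi^2)M$ for every $\phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tformula}]
We must show that $L-r=D+O(D\eta)$. Since $0\leq L-r\leq2D/\eta^2$, we may assume that $\eta$ is less than a small absolute constant. By (\ref{edense}) we have $(N+1)\eta\geq\pi$, and so $D\eta\geq1$.

We first bound $L-h$ from above. Fix $\phi$. Let $k_0$ be the least positive integer with $\|k_0\omega+\phi\|\leq\eta$; it exists by (\ref{edense}). Since $F(\phi+(k_0-1)\omega)\leq D$, there is $0\leq n\leq N$ such that
$$cn+\frac L2\|k\omega-\phi\|^2\leq D,\qquad\text{where }k:=n+1-k_0.$$
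Then $\|k\omega-\phi\|\leq\eta$ and $k>-k_0$, so the minimality of $k_0$ gives $k\geq0$. Moreover $k\leq n$ and $\|(n+1)\omega\|\leq2\eta$. By (\ref{ef}), (\ref{eloss}) and Lemma \ref{lsum},
$$L-H(\phi)\leq S_{n+1}(-\phi)+\frac L2\|k\omega-\phi\|^2\leq D+O(D\eta).$$
Thus $L-h\leq D+O(D\eta)\leq2D$. In particular $M\leq3D\leq L/18$.

For the lower bound, choose $\phi$ with $F(\phi)=D$. We have
$$D\geq F(\phi+\omega)=\min\Big\{\frac L2\|\phi+\omega\|^2,\ c+F(\phi)\Big\},$$
and therefore $\|\phi+\omega\|\leq\eta$. Let $H_k(\phi)=H(\phi)$. Lemma \ref{lrough} gives $k\leq24D$. By (\ref{ebern}) and (\ref{eloss}),
\begin{equation}\label{elower}
2D\geq L-h\geq(1-12\eta^2)\big(S_k(-\phi)+Lf(k\omega-\phi)\big).
\end{equation}
Put $\delta:=\|k\omega-\phi\|$. By (\ref{ef}) and (\ref{elower}) we have $\delta=O(\eta)$, and hence
$$Lf(k\omega-\phi)=L\delta^2/2+O(L\eta^4)=L\delta^2/2+O(D\eta^2).$$
Also $\|(k+1)\omega\|\leq\delta+\eta=O(\eta)$, so Lemma \ref{lsum} gives
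$$S_k(-\phi)\geq S_{k+1}(-\phi)-1\geq ck-O(D\eta).$$
Since $ck+L\delta^2/2\geq F(\phi)=D$, inequality (\ref{elower}) yields $L-h\geq D-O(D\eta)$.

Finally, $L=2D/\eta^2\geq2/\eta^3$ is large, so $h\geq L-2D\geq L/2\geq4\sqrt L$. Theorem \ref{tfill} gives $0\leq h-r\leq10=O(D\eta)$.
\end{proof}

\section{Robot's finger and lattice coverings}\label{slattice}

\subsection{Coverings by parabolic segments}
Put $\xi:=\omega/2\pi$. Consider the lattice of determinant $1$
$$\Lambda:=\{(k\xi-m,k)\mid k,m\in\ZZ\}$$
and, for $a,E>0$, the parabolic segment
$$P(a,E):=\{(X,Y)\in\RR^2\mid0\leq Y\leq E-aX^2\}.$$
Let $E(a)$ be the least $E$ such that $P(a,E)+\Lambda=\RR^2$. We also set
$$\kappa:=\sqrt[3]{2(\pi-1)^2}=2.0933\ldots$$

\begin{Lemma}\label{llattice}
If $a=2\pi^2L/c$, then
$$D=cE(a)-c=\kappa\,\frac{E(a)}{a^{1/3}}\,L^{1/3}-c.$$
\end{Lemma}

\begin{proof}
The plane is covered if and only if the strip $0\leq Y<1$ is covered. A point $(X,Y)$ of this strip is covered if and only if $Y+k+a(X+k\xi-m)^2\leq E$ for some integers $k\geq0$ and $m$. This means that $Y+F(-2\pi X)/c\leq E$. Hence $E(a)=1+D/c$. Finally, $ca^{1/3}=\kappa L^{1/3}$.
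\end{proof}

The next lemma is a form of the classical construction of coverings from hexagonal tilings.

\begin{Lemma}\label{ltriangles}
Let $T$ consist of $0$ and a basis of $\Lambda$. If a convex set $P$ contains a translate of $T$ and a translate of $-T$, then $P+\Lambda=\RR^2$.
\end{Lemma}

\begin{proof}
After a linear change of coordinates, $T$ has a translate $T_0$ that is the vertex set of an equilateral triangle centred at $0$. The regular hexagon $Q=\conv(T_0\cup-T_0)$ tiles the plane under $\Lambda$.

Suppose that $P$ contains $T_0+z_1$ and $-T_0+z_2$. For $t\in T_0$ put $\Psi(t)=t+z_1$ and $\Psi(-t)=-t+z_2$, and choose $\Psi(0)\in P$. Extend $\Psi$ affinely to the six triangles of $Q$ with a vertex at $0$. Then $\Psi(Q)\subset P$.

The lattice translation by $t'-t$ carries the side $[t,-t']$ to the opposite side $[t',-t]$, and it preserves the values of $\Psi-\mathrm{id}$. So $\Psi-\mathrm{id}$ extends to a continuous $\Lambda$-periodic map of the plane. This map is bounded, and Brouwer's theorem shows that the extended $\Psi$ is onto. Its image lies in $P+\Lambda$.
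\end{proof}

\begin{Lemma}\label{lfit}
Let $T=\{(X_j,Y_j)\}$ be a finite set with $\min Y_j=0$. Then $P(a,E)$ contains a translate of $T$ if and only if $E\geq\max Y_j$ and
\begin{equation}\label{efit}
\sqrt a\,|X_j-X_l|\leq\sqrt{E-Y_j}+\sqrt{E-Y_l}\qquad\text{for all }j,l.
\end{equation}
For fixed $\Theta>0$, the values of $a$ for which $P(a,\Theta a^{1/3})$ contains a translate of $T$ form an interval.
\end{Lemma}

\begin{proof}
A translate contained in $P(a,E)$ can be lowered until it touches the base. The horizontal shifts allowed by the $j$-th point then form an interval with centre $-X_j$ and radius $\sqrt{(E-Y_j)/a}$. These intervals have a common point if and only if they meet pairwise, which is (\ref{efit}).

With $E=\Theta a^{1/3}$ and $t=1/E$, the conditions become $t\max Y_j\leq1$ and
$$\Theta^{-3/2}|X_j-X_l|\leq t\sqrt{1-tY_j}+t\sqrt{1-tY_l}.$$
The right-hand side is concave in $t$, which proves the last claim.
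\end{proof}

\subsection{The best angle for a given ratio}
The function
$$\mu(t):=2t\big(\sqrt{1-t}+\sqrt{1-2t}\big),\qquad0\leq t\leq1/2,$$
is concave, and its critical point solves $18t^2-27t+8=0$. So its maximum is attained at $t_*=(9-\sqrt{17})/12$. We put
$$\Theta_*:=\mu(t_*)^{-2/3}=\frac3{16}\sqrt[3]{\frac{107+51\sqrt{17}}2}=1.0150\ldots$$

\begin{Theorem}\label{tbest}
As $\rho\to1$,
$$\sup_{0<\omega<\pi}r(\rho,\omega)=L-\kappa\Theta_*L^{1/3}+O(1),\qquad\kappa\Theta_*=2.1247\ldots$$
The supremum is attained, up to $O(1)$, at $\omega=4\pi/n$, where $n$ is the least odd integer not smaller than $(2t_*\kappa\Theta_*/c)L^{1/3}=(2.533\ldots)L^{1/3}$.
\end{Theorem}

\begin{proof}
We use F\'ary's theorem \cite{Far}: if the translates of a plane convex body by a lattice of determinant $1$ cover the plane, then the body contains a centrally symmetric convex hexagon, possibly a parallelogram, of area at least $1$.

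We claim that every such hexagon in $P(1,1)$ has area at most $\mu(t_*)$. A parallelogram is treated as a hexagon by adding the midpoints of two opposite sides. Three consecutive vertices are at least as high as the centre, and by convexity the least of their heights occurs at one of the two ends. So we can label the vertices $V_j=(X_j,Y_j)$ cyclically with $Y_4\leq Y_1\leq\min\{Y_2,Y_3\}$.

Put $p:=Y_2-Y_4\geq0$ and $q:=Y_3-Y_1\geq0$. By symmetry, $Y_5=Y_1-p$ and $Y_6=Y_4-q$. These heights are non-negative, so
$$Y_1\geq p,\qquad Y_4\geq q,\qquad Y_2,Y_3\geq p+q.$$
The area of the hexagon is $|\det(V_3-V_1,V_2-V_4)|\leq p|X_3-X_1|+q|X_2-X_4|$. Since $|X_j|\leq\sqrt{1-Y_j}$, it is at most
$$p\sqrt{1-p}+q\sqrt{1-q}+(p+q)\sqrt{1-p-q}\leq\mu\Big(\frac{p+q}2\Big),$$
where we used the concavity of $t\sqrt{1-t}$. This proves the claim.

The set $P(a,E)$ is a linear image of $P(1,1)$, with determinant $E^{3/2}a^{-1/2}$. F\'ary's theorem therefore gives $E(a)\geq\Theta_*a^{1/3}$. By Lemma \ref{llattice}, $D\geq\kappa\Theta_*L^{1/3}-c$ for every $\omega$. If $L-r\leq3L^{1/3}$, then $D=O(L^{1/3})$ by Lemma \ref{lrough}, and Theorem \ref{tformula} gives
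$$L-r\geq\kappa\Theta_*L^{1/3}-O(1).$$
If $L-r>3L^{1/3}$, this inequality is trivial.

For the converse let $a=2\pi^2L/c$, $E_0=\Theta_*a^{1/3}$ and $n_0=2t_*E_0$, so that $n_0\leq n<n_0+2$. For $\xi=2/n$ the vectors
$$B=\Big(-\frac1n,\frac{n-1}2\Big),\qquad C=\Big(\frac1n,\frac{n+1}2\Big)$$
form a basis of $\Lambda$, and $B+C=(0,n)$. Let $T=\{0,C,B+C\}$. Then $-T$ is a translate of $\{0,B,B+C\}$. With $E=E_0+2$ we have
$$\sqrt{E-n}+\sqrt{E-\tfrac{n+1}2}\geq\sqrt{E_0-n_0}+\sqrt{E_0-\tfrac{n_0}2}=\frac{\mu(t_*)E_0^{3/2}}{n_0}=\frac{\sqrt a}{n_0}\geq\frac{\sqrt a}n.$$
Lemmas \ref{lfit} and \ref{ltriangles} give $E(a)\leq E_0+2$. Hence $D\leq\kappa\Theta_*L^{1/3}+c$, and Theorem \ref{tformula} completes the proof.
\end{proof}

\section{How to choose a fixed angle}\label{sgolden}

For a fixed rational $\xi=\omega/2\pi$, the loss is of order $L$ by Example \ref{erational}. In this section $\xi=[0;b_1,b_2,\dots]$ is irrational, with convergents $p_n/q_n$. We use the basic properties of continued fractions \cite{Khi}. The multiples of $\omega$ are dense modulo $2\pi$, so $D=o(L)$ as $\rho\to1$. Theorem \ref{tformula} then gives
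\begin{equation}\label{eequiv}
L-r=(1+o(1))D.
\end{equation}

\subsection{The order of the loss}
Recall that the irrationality exponent of $\xi$ is $\tau=1+\limsup(\log q_{n+1}/\log q_n)$, and that $\tau=2$ for almost every $\xi$.

\begin{Proposition}
Let $\xi$ be irrational. If $n$ is large and $q_n^3\leq L\leq q_{n+1}^3$, then $L-r$ lies between two positive absolute multiples of $\min\{L/q_n^2,q_{n+1}\}$. Consequently
$$\limsup_{\rho\to1}\frac{\log(L-r)}{\log L}=\frac{\tau-1}{\tau+1},$$
where the right-hand side is $1$ if $\tau=\infty$.
\end{Proposition}

\begin{proof}
For all $k\geq0$ and $m$ we have $|k\xi-kp_m/q_m|\leq k/(q_mq_{m+1})$. Using the integers $k<q_m$, we get $D=O(q_m+L/q_m^2)$.

Conversely, choose $m$ with $q_m\leq4N<q_{m+1}$. Then $D\geq cq_m/4$. Moreover $\|k\omega-\pi/q_m\|\geq\pi/(2q_m)$ for $0\leq k\leq N$, so (\ref{edense}) gives $D\geq\pi^2L/(8q_m^2)$.

Thus $D$ is comparable to $\min_m(q_m+L/q_m^2)$. In the stated range this is comparable to $\min\{L/q_n^2,q_{n+1}\}$. The logarithm of the latter, divided by $\log L$, is largest at $L=q_n^2q_{n+1}$. Both claims now follow from (\ref{eequiv}).
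\end{proof}

\subsection{The exact constant}
For $x\geq1$ and $y\geq0$ put
$$U(x,y):=x-1+\frac{x(y-1)}{x+y},\qquad\Theta(x,y):=\frac{8x+U(x,y)^2}{4\big(x(x+1)\big)^{2/3}}.$$
For $n\geq1$ and $0\leq m<b_{n+1}$ put
$$x_{n,m}:=[b_{n+1}-m;b_{n+2},b_{n+3},\dots],\qquad y_{n,m}:=[m;b_n,\dots,b_1],$$
and define
$$\vartheta(\xi):=\limsup_{n\to\infty}\ \max_{0\leq m<b_{n+1}}\Theta(x_{n,m},y_{n,m}).$$

\begin{Theorem}\label{tlimsup}
If $\xi=\omega/2\pi$ is irrational, then
$$\limsup_{\rho\to1}\frac{L-r}{L^{1/3}}=\kappa\,\vartheta(\xi).$$
This quantity is finite if and only if the partial quotients of $\xi$ are bounded.
\end{Theorem}

\begin{proof}
By (\ref{eequiv}) and Lemma \ref{llattice}, the formula amounts to
\begin{equation}\label{egoal}
\limsup_{a\to\infty}E(a)/a^{1/3}=\vartheta(\xi).
\end{equation}
We compute $E(a)$ along a sequence and then interpolate.

Let $W_n:=(q_n\xi-p_n,q_n)$. For $0\leq m<b_{n+1}$, the vectors $B=W_{n-1}+mW_n$ and $C=W_n$ form a basis of $\Lambda$. Up to a reflection in the vertical axis, which preserves $P(a,E)$, we have $B=(-\alpha,p)$ and $C=(\beta,q)$, where
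$$\alpha>\beta>0,\quad p,q>0,\quad\alpha q+\beta p=1,\quad\alpha/\beta=x_{n,m},\quad p/q=y_{n,m}.$$
Put
$$a=a_{n,m}:=\frac1{\alpha\beta(\alpha+\beta)},\qquad\lambda:=\frac{q-p}{\alpha+\beta}+a(\beta-\alpha),$$
$$\Phi(X,Y):=Y+aX^2-\lambda X-2a\alpha\beta.$$
The relation $\alpha q+\beta p=1$ shows that $\Phi$ vanishes at $B$, $C$ and $B+C$. Comparing quadratic parts and the values at these three points, we find
$$\Phi(jB+lC)=a\big(\alpha^2j(j-1)+\beta^2l(l-1)-2\alpha\beta(j-1)(l-1)\big).$$
Let $j,l$ be integers. This value is non-negative if $(j-1)(l-1)\leq0$. If $j,l\geq2$, it is at least $a(\alpha(j-1)-\beta(l-1))^2\geq0$. In the remaining case $j,l\leq0$, the point $jB+lC$ has non-positive height.

So the set $P:=\{Y\geq0,\ \Phi\leq0\}$ has no lattice point in its interior. It is a translate of $P(a,E)$ with $E=2a\alpha\beta+\lambda^2/(4a)$. If $E'<E$, then some translate of $P(a,E')$ lies in the interior of $P$ and misses $\Lambda$. Hence $P(a,E')+\Lambda\neq\RR^2$. On the other hand, $P$ contains the fundamental parallelogram with vertices $0,B,C,B+C$. Thus $E(a)=E$.

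Write $x=x_{n,m}$ and $y=y_{n,m}$. We have $\beta q(x+y)=1$, and so $\lambda/a=-\beta U(x,y)$. Since $1/a=\beta^3x(x+1)$, it follows that
\begin{equation}\label{eexact}
E(a_{n,m})=\Theta(x_{n,m},y_{n,m})\,a_{n,m}^{1/3}.
\end{equation}

Order the pairs $(n,m)$ lexicographically. The basis following $\{B,C\}$ is $\{B+C,C\}$, and the numbers $a_{n,m}$ increase to infinity. Let $a'<a''$ be two consecutive ones, and let $\Theta'$ be the larger of the two corresponding values of $\Theta$. The parallelograms of both bases contain $T=\{0,C,B+C\}$. By central symmetry, each also contains a translate of $-T$. So $P(a,\Theta'a^{1/3})$ contains translates of $T$ and $-T$ for $a=a'$ and for $a=a''$. By Lemma \ref{lfit}, the same holds for all $a\in[a',a'']$. Lemma \ref{ltriangles} gives $E(a)\leq\Theta'a^{1/3}$ on this interval. Together with (\ref{eexact}), this proves (\ref{egoal}).

If the $b_n$ are bounded, then so are $x_{n,m}$ and $y_{n,m}$, and $\vartheta(\xi)<\infty$. Otherwise $x_{n,0}$ is unbounded, and $U(x,y)\geq x-2$ gives $\vartheta(\xi)=\infty$.
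\end{proof}

\begin{Theorem}\label{tgolden}
Let $\xi=\omega/2\pi$ be irrational.
\begin{enumerate}
\item If $b_n=1$ for all large $n$, then $\vartheta(\xi)=(4+\sqrt5)/5\approx1.2472$.
\item If $b_n=2$ for all large $n$, then $\vartheta(\xi)=\dfrac{27+14\sqrt2}{16(2+\sqrt2)^{2/3}}\approx1.2900$.
\item In every other case, $\vartheta(\xi)>1.294$.
\end{enumerate}
Consequently, over all fixed $\omega\in(0,\pi)$, the least value of $\limsup_{\rho\to1}(L-r)/L^{1/3}$ is $\kappa(4+\sqrt5)/5=2.6108\ldots$, and it is attained exactly in case (1).
\end{Theorem}

\begin{proof}
In case (1), let $\gamma=(1+\sqrt5)/2$. For large $n$ only $m=0$ occurs, and $(x_{n,0},y_{n,0})\to(\gamma,\gamma^{-1})$. At this point $U=2\gamma^{-2}/\sqrt5$ and $x(x+1)=\gamma^3$. Hence
$$\vartheta(\xi)=2\gamma^{-1}+\gamma^{-6}/5=(4+\sqrt5)/5.$$

In case (2), the limit points are $(1+\sqrt2,\sqrt2-1)$ for $m=0$ and $(\sqrt2,\sqrt2)$ for $m=1$. The first gives $\Theta=1.234\ldots$, and the second gives the stated value.

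For case (3), we show that $\Theta$ is non-decreasing in each variable on the region $x\geq1$, $1\leq y\leq2$. There we have $0\leq x-1\leq U\leq x$, $\partial_yU\geq0$ and $\partial_xU\geq1$. This settles the variable $y$. It also shows that $\partial_x\Theta\geq0$ provided that
$$3x(x+1)(4+U)-(2x+1)(8x+U^2)\geq0.$$
The left-hand side is concave in $U$. It equals $(x-1)(x^2+1)$ at $U=x-1$ and $x(x^2-2x+4)$ at $U=x$, so the inequality holds.

By Theorem \ref{tlimsup}, we may assume that $b:=\limsup b_n$ is finite. We use $m=1$, for which $1\leq y_{n,1}\leq2$. Suppose that $b\geq3$. For every large $n$ with $b_{n+1}=b$, we have $x_{n,1}\geq b-1+1/(b+1)\geq9/4$. Hence
$$\vartheta(\xi)\geq\Theta(9/4,1)=1.298\ldots$$
If $b=2$, then $(b_{n+1},b_{n+2})=(2,1)$ for infinitely many $n$. For large such $n$, we have $x_{n,1}\geq[1;1,1,3]=11/7$ and $y_{n,1}\geq4/3$. Hence
$$\vartheta(\xi)\geq\Theta(11/7,4/3)=1.2945\ldots$$
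The last assertion follows from Theorem \ref{tlimsup} and Example \ref{erational}.
\end{proof}

\begin{Example}
The golden angle $\omega=\pi(3-\sqrt5)\approx137.5^\circ$ has $\xi=[0;2,1,1,1,\dots]$, so it belongs to the best class. The angle $\omega=2\pi(\sqrt2-1)\approx149.1^\circ$ belongs to the second best class, for which $\limsup(L-r)/L^{1/3}=2.700\ldots$
\end{Example}

\section{Conclusions}
A finger with binary actuators, turning to one side only, can cover a disc whose radius falls short of its length $L$ by a quantity of order $L^{1/3}$, and no choice of angle gives a smaller order as $\rho\to1$. The optimal constant is $2.1247\ldots$ when the angle is adapted to the ratio. When one angle has to serve for all ratios close to $1$, the optimal constant is $2.6108\ldots$, and the golden angle attains it.

Two questions remain open. We found only the two smallest values of $\vartheta$, and the rest of its range could be compared with the Lagrange spectrum. We also do not know whether the same constants hold when self-intersecting configurations are excluded.

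\end{document}
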